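# Partial Adoption of Inertial Mining: Equilibrium and Takeover Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mueller-Frank, Pan and Tamuz (2026) showed that inertial mining is an equilibrium of the Bitcoin mining game if every miner has less than half of the power and all miners adopt it with the same large inertia parameter $I$. We study how far this unanimity can be relaxed, in the same game, with long-run block shares as payoffs. Suppose that $I$ is large and that non-adopters follow Nakamoto's rule. A miner has no profitable deviation if the other adopters hold more than half of the total power. He has one, however small he is, if they hold a positive share below one half.

Disagreement can also centralize the chain. Under the original switching rule with parameters of at least 4, a miner who is larger than every group following a common rule can obtain asymptotically all blocks, with probability arbitrarily close to one. Halfway through adoption, 34% of the power suffices. No rule whose switching margin is a nondecreasing function of fork depth can both deter miners near one half under full adoption and prevent takeover by miners just above one third under partial adoption. A variant of inertial mining that counts orphaned blocks does both.

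## 1 Introduction

No authority decides which software Bitcoin miners run. Nakamoto (2008) asked them to extend a longest chain, and Eyal and Sirer (2018) showed that a sufficiently large minority miner does better by withholding blocks. Mueller-Frank, Pan and Tamuz (2026), henceforth MPT, proposed a remedy called *inertial mining*, under which a miner refuses to leave his branch for one that leads by fewer than $I$ blocks. They proved that this is an equilibrium for large $I$, provided every miner has less than half of the power.

As long as nobody deviates, inertial miners behave exactly like standard ones, so the protocol can be introduced without changing Bitcoin's architecture. For the same reason, the chain does not reveal who has adopted it, or with which $I$. Yet the equilibrium theorem concerns only the profile in which everyone makes the same choice. How much agreement does a fair, decentralized outcome require?

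Call a maximal group of miners who follow the same rule, with the same parameter, a *camp*. Our first result identifies the threshold for taking over the chain: it is the power of the largest camp (Theorem 1). A miner above this threshold can obtain asymptotically all blocks with probability arbitrarily close to one, and a miner below it cannot. For MPT's formal switching rule this holds whenever all parameters are at least 4. For a natural variant of that rule it holds when the parameters are large and within a factor $3/2$ of each other.

For example, consider a miner with 34% of the power. Against standard miners he gets less than 52% of the blocks. Against inertial miners with a common large $I$ he gets at most 34%. Against an equal mixture of the two he can get 100%. Likewise, a miner with 1% of the power can take over if the rest form a hundred equal camps with parameters $I+1,\dots,I+100$, even though for large $I$ each of these parameters would give an equilibrium if used by all.

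One might hope to avoid this by letting the required lead grow with the depth of the fork. Theorem 2 shows that no nondecreasing schedule of leads does so. Any such rule that deters miners close to one half when everyone uses it allows a miner just above one third to take over when about half of the others use it.

We then turn to equilibrium. Let the miners other than the deviator be either standard or inertial with a common $I$, and let $\mu$ be the power of the inertial ones. For large $I$, no deviation is profitable if $\mu>1/2$. If $0<\mu<1/2$, a miner of any size can multiply his share by nearly $1/(1-\mu)$ (Theorem 3). So unanimity in MPT's theorem can be weakened to a majority, and for large $I$ it cannot be weakened to a minority. Finally, a safeguard based on counting orphaned blocks preserves this equilibrium and prevents takeover by any minority miner (Proposition 1).

The takeover works by placing the camps on separate branches. The public chain then grows at about the rate of the largest camp, so a larger miner can outpace it in private. The equilibrium result faces a difficulty that is absent under unanimity: one published block can lead the standard miners to waste many of theirs. We bound this waste by counting the depths at which two blocks exist.

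### 1.1 Related literature

We use MPT's model. Their equilibrium theorem is the case of Theorem 3(a) with no standard miners. We share with their proof the use of fair tie-breaking and of the gambler's ruin bound for switches, but our accounting is different. The incentives of standard mining are studied by Sapirshtein, Sompolinsky and Zohar (2016), Kiayias et al. (2016), and Sakurai, Nakai and Shudo (2026). Eyal and Sirer (2018) note that their own defense, uniform tie-breaking, helps even when only some miners adopt it. Our results show that inertial mining can do harm in that situation.

The idea of attacking a blockchain by dividing its honest miners is not ours. The closest precedent we know is Zhang and Preneel (2017b). They show that in Bitcoin Unlimited, where miners choose their own block-size limits, a miner can profit from blocks that only some of the others accept. Other attacks divide miners through control of the network (Nayak et al., 2016; Natoli and Gramoli, 2017) or by sending them conflicting messages (Neu, Tas and Tse, 2022; Wang, Azouvi and Vukolić, 2023). In our setting all miners see the same blocks at the same time and regard all of them as valid.

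A switching margin appears in the defense of Zhang and Preneel (2017a). Penalties on late or deep forks were proposed by Buterin (2014) and Aronoff and Ardis (2023). Our proofs use chain-growth and common-prefix arguments in the style of Garay, Kiayias and Leonardos (2015), and a version of the adversary's "reach" from Kiayias et al. (2017).

## 2 The Model

### 2.1 Blocks and chains

Blocks form a tree rooted at the genesis block. The *depth* $\Delta(v)$ of a block is its distance from the root, and the *chain to $v$* is the path from the root to $v$. A block is *public* if it and all its ancestors have been published. A *leaf* is a public block with no public child. We write $F_t$ for the largest depth of a public block at the end of period $t$.

### 2.2 The Bitcoin Mining Game

Finitely many players have powers $\alpha_i>0$ that sum to one. Each period $t=1,2,\dots$ has four steps.

1. All players observe a fresh public random signal.
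2. Each player chooses a *target*, which is a public block or one of his own.
3. One player is drawn, independently of the past and with probability equal to his power. He privately receives a new child of his target.
4. The players simultaneously publish any of their own blocks.

Blocks do not identify their owners. The utility $u_i$ is the limit inferior of player $i$'s share of the longest public chain, averaged over the longest chains if there are several. A profile is an equilibrium if no player can raise his expected utility by deviating.

### 2.3 Standard Mining, Inertial Mining and the Adoption Problem

Under all the rules we consider, blocks are published immediately. A *standard* miner targets a deepest public block, chosen uniformly using the public signal.

An *inertial* miner first computes his *continuation* $c$. Starting from his previous target, he repeatedly moves to a uniformly random public child, using the public signal, until he reaches a leaf. He targets $c$ unless a switching condition holds, in which case he targets a deepest public block. We treat two versions of the condition.

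- **Global.** Some leaf is at least $I$ deeper than every other leaf. This is MPT's formal definition.
- **Pairwise.** Some leaf is at least $I$ deeper than $c$. This is suggested by their verbal description.

**Theorem (MPT).** *If $\max_i\alpha_i<1/2$, then for all sufficiently large $I$ it is an equilibrium for every player to use global inertial mining with parameter $I$.*

Throughout, player 1 is the potential deviator and $\alpha=\alpha_1$. The other players are partitioned into *camps* according to their rule and parameter. Members of a camp use the public signal in the same way, and so always share a target.

If every player follows one of these rules, there is a single chain and $u_i=\alpha_i$ almost surely. The mixture matters only after a deviation.

## 3 Centralized Outcomes

We say that player 1 *can take over* if, for every $\varepsilon>0$, he has a strategy under which $u_1=1$ with probability at least $1-\varepsilon$.

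The depth of a camp's target never falls, and it rises whenever the camp mines. The law of large numbers therefore gives the following.

**Claim 1.** *If some camp has power $m$, then almost surely $F_t\ge mt-o(t)$ and $u_1\le\alpha/m$.*

So a miner who is smaller than some camp cannot take over. The next theorem shows that this bound is sharp.

**Theorem 1.** *Let the other miners form a standard camp, possibly empty, and $k\ge1$ inertial camps with parameters $I_1<\dots<I_k$. Suppose that $\alpha$ exceeds the power of every camp. Then player 1 can take over in each of the following cases.*

*(a) The inertial camps use the global version and $I_1\ge4$.*

*(b) They use the pairwise version, $I_k\le\frac32I_1$, and $I_1$ exceeds a constant that depends only on the powers.*

Player 1 mines a single private chain, which we call the *spine*, and decides only how much of it to publish. It is convenient to pretend that the spine is infinite from the start.

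**Lemma 1.** *Suppose the public blocks form a single chain and player 1 is given an infinite spine attached to its end. Suppose he has a publication plan under which, almost surely,*

1. *$\limsup_t F_t/t<\alpha$, and*
2. *all but $o(t)$ blocks of each longest public chain at time $t$ are spine blocks.*

*Then he can take over.*

*Proof.* Measure time and depth from the start of the plan, and let $N_t$ be the number of blocks player 1 mines by time $t$. By (1), $\sup_t(F_t-N_t)$ is almost surely finite. Choose $h$ so that it is at most $h$ with probability at least $1-\varepsilon$.

In the actual game, player 1 mines privately on the public chain, starting over whenever someone else mines, until he has found $h$ blocks in a row. He then extends these blocks as his spine and follows the plan. With probability at least $1-\varepsilon$ he always has the blocks the plan calls for. In that case $u_1=1$, by (2) and Claim 1. ∎

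The plan for Theorem 1 publishes leads that some camps accept and others refuse, until every camp is on its own branch. It then keeps the camps apart while adding little to the growth of the longest chain.

Can a different switching condition prevent this? A *margin rule* is given by a nondecreasing function $f:\{1,2,\dots\}\to\{1,2,\dots,\infty\}$. The miner computes his continuation $c$ and picks a deepest public block $v$ using the public signal. If moving from $c$ to $v$ would abandon $d\ge1$ blocks, he moves exactly when
$$\Delta(v)-\Delta(c)\ge f(d).$$
This class includes pairwise inertial mining, proportional penalties, and outright bans on deep reorganizations.

**Theorem 2.** *Fix $0<\lambda<\mu<\alpha$ with $\lambda+\mu+\alpha=1$. There is an $\bar\alpha<1/2$ such that every margin rule has at least one of the following properties.*

*(a) If all other miners use it, a miner with any power in $[\bar\alpha,1/2)$ can almost surely obtain utility above $1/2$.*

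*(b) If a camp of power $\mu$ uses it and a camp of power $\lambda$ is standard, a miner of power $\alpha$ can take over.*

Every $\alpha\in(1/3,1/2)$ admits such $\lambda$ and $\mu$. Thus a margin rule can bring the threshold for profitable deviations close to one half only by bringing the threshold for takeover, at some level of adoption, close to one third.

## 4 Majority Adoption: A Decentralized Consensus Equilibrium

Now let the other miners form one inertial camp, of power $\mu$ and parameter $I$, and a standard camp of power $\lambda=1-\alpha-\mu\ge0$. Either version of the switching condition may be used.

**Theorem 3.** *Fix the powers.*

*(a) If $\mu>1/2$ and $I$ is sufficiently large, then $u_1\le\alpha$ almost surely under every strategy of player 1.*

*(b) If $0<\mu<1/2$, then player 1 has a strategy under which, almost surely, $u_1\ge\frac{\alpha}{1-\mu}-O(1/I)$.*

By Claim 1, the bound in (b) is nearly optimal for $\mu$ just below one half. So for large $I$, the best attainable share drops from about $2\alpha$ to $\alpha$ as adoption crosses one half.

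**Corollary 1.** *Suppose $\max_i\alpha_i<1/2$, a nonempty set of players use inertial mining with a common version and parameter $I$, and the rest are standard. Let $\mu^*$ be the total power of the inertial players, excluding the largest one. For all sufficiently large $I$, the profile is an equilibrium if $\mu^*>1/2$ and is not an equilibrium if $\mu^*<1/2$.*

*Proof.* If $\mu^*>1/2$, apply (a) to each player. If $0<\mu^*<1/2$, apply (b) to the largest inertial player. If $\mu^*=0$, apply (b) to a standard player. ∎

The takeovers of Section 3 leave most public blocks outside the longest chain, and a rule can react to this. Define *guarded inertial mining* to be inertial mining with one exception: whenever a longest public chain contains fewer than half of the public blocks, the miner targets a deepest public block.

**Proposition 1.** *Theorem 3(a) also holds for guarded inertial mining. Moreover, if $\alpha<1/2$ and every other miner is standard or guarded inertial, with arbitrary parameters, then $u_1\le2\alpha<1$ almost surely.*

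In the rest of this section we give the counting argument behind Theorem 3(a).

Fix a pure strategy of player 1, which is without loss of generality. Let $c_t$ and $b_t$ be the inertial camp's continuation and target in period $t$, and let $D_t=\Delta(b_t)$. The *main chain* in period $t$ is the chain to $b_t$. A *switch* occurs in period $t$ if $b_t\ne c_t$, and in that case $D_t\ge\Delta(c_t)+I$.

A block mined on $b_t$ in period $t$ by someone other than player 1 is *regular*. It forces $D_{t+1}>D_t$, so regular blocks have distinct depths.

Fix $n\le T$, and let $C$ be the chain to $b_{T+1}$. An *orphan* is a block mined by time $T$ that is not in $C$. The number of orphans is
$$\Omega=T-D_{T+1}=A+K+S.$$
Here $A$ counts player 1's orphans, $K$ counts regular orphans, and $S$ counts the rest, which standard miners mined away from the inertial target.

Let $\mathcal F_n$ be the full history up to and including the signal of period $n$. We write $Y\lesssim Z$ if
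$$\mathbb E[Y\mid\mathcal F_n]\le\mathbb E[Z\mid\mathcal F_n]+\text{const},$$
where the constant may depend on $n$ but not on $T$. In such comparisons, blocks mined before period $n$ can be ignored.

**Claim 2.** $\mu S\lesssim\lambda\Omega$.

*Proof.* Call period $t$ *split* if the standard target differs from $b_t$. Let $N$ be the number of split periods in $[n,T]$. Then $S\lesssim\lambda N$.

In a split period the standard target has depth at least $D_t$ and does not descend from the leaf $b_t$. So there are two blocks at depth $D_t$, and at least one of them is an orphan. The split periods in which the inertial camp mines have distinct values of $D_t$. Hence $\mu N\lesssim\Omega$. ∎

Call a depth $h$ *reorganized* if, for some $t\in(n,T+1]$, we have $h\le\Delta(c_t)$ and the chains to $c_t$ and $b_t$ differ at depth $h$. Let $R$ be the number of reorganized depths.

**Claim 3.** $K\lesssim A+2R$.

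*Proof.* Suppose a regular block is mined in period $t\in[n,T]$, and that $b_t$ has $r\ge0$ other public children at the end of that period. These belong to player 1, because $b_t$ was a leaf. The continuation draws one of the $r+1$ children uniformly. The regular block loses with probability $r/(r+1)$. The expected number of player 1's blocks that lose is $r^2/(r+1)$, which is at least as large. No block takes part in two of these draws. So the total numbers $K'$ and $A'$ of losers of the two kinds satisfy $K'\lesssim A'$.

A regular orphan that won its draw was later removed by a switch, so its depth is reorganized. Since regular blocks have distinct depths, $K\lesssim K'+R$. A losing block of player 1 is either an orphan or a block of $C$ at a reorganized depth. Hence $A'\le A+R$. ∎

The last ingredient, proved in the appendix, is that reorganizations are rare relative to orphans.

**Lemma 2.** *If $\mu>1/2$, then for large $I$ we have $R\lesssim\eta\,\Omega$, where $\eta$ depends only on $\mu$ and $I$ and tends to zero as $I\to\infty$.*

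These three estimates give
$$(\mu-\lambda)\Omega\lesssim\mu(A+K)\lesssim2\mu A+2\mu\eta\,\Omega .$$
The majority condition enters again through the identity
$$\mu-\lambda-2\mu\alpha=(2\mu-1)(1-\alpha)>0.$$
For $I$ large enough that $2\mu\eta\le(2\mu-1)(1-\alpha)$, we conclude that
$$\alpha\,\Omega\lesssim A.\tag{1}$$
In words, player 1 bears at least his proportional share of the orphans. The appendix converts this into the bound on $u_1$.

## 5 Discussion and Conclusion

For large $I$, inertial mining sustains the fair outcome alongside standard miners when a majority, not counting the deviator, shares the same parameter. A small group of adopters instead makes deviations profitable even for small miners, and a population divided into camps can be taken over by a miner far below one half. A deployment would therefore benefit from a coordinated start and a prescribed value of $I$, or from a safeguard such as that of Proposition 1.

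Our results have some limits. The takeover strategies begin with a head start obtained by luck, and the wait for it can be very long. MPT's long-run utility does not charge for this wait, and we make no claim about speed. We do not treat the boundary cases in which $\mu=1/2$ or $\alpha$ equals the power of the largest camp. Theorem 3(b) concerns large $I$, so it leaves room for equilibria with minority adoption and a carefully chosen moderate $I$.

Finally, the guarantee $2\alpha$ in Proposition 1 is weaker than the bound $\alpha/(1-\alpha)$ that holds when all other miners are standard. We do not know whether some protocol deters every minority miner under full adoption and is never more exploitable than standard mining along the way.

## A Appendix: Missing Proofs

An *own period* is one in which player 1 mines. The camps are *united at $b$* if $b$ is the only deepest public block and is the target of every camp. We write $F$ for the current largest public depth. Player 1 can compute every camp's target from the public history.

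### A.1 Proof of Theorem 1

Number the standard camp $0$ and the inertial camps $1,\dots,k$. Let $m<\alpha$ be the largest power of a camp, and let $G$ be the largest depth of an inertial target.

The camps are *divided* if the inertial targets are distinct, none of them is on the spine, and $F>G$. While this holds and no inertial camp switches, each inertial target advances only when its own camp mines.

**Rounds.** We construct a plan for Lemma 1. It consists of rounds, each of which begins with the camps united at the base of the unpublished spine. A round has three stages.

1. Player 1 follows a short script, given below, that specifies what must happen in each period and leaves the camps divided. If play departs from the script, he skips to stage 3. The script is completed with a probability $p>0$ that depends only on the powers.
2. He keeps the camps apart for $L$ periods.
3. In his next own period he publishes the spine to depth $F+I_k$. Under either version this unites the camps at the spine's public tip.

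Let $\tau$ be the duration of a round and $\Phi$ the increase in $F$ during it. Leaves left over from earlier rounds are too shallow to affect any decision, so the pairs $(\tau,\Phi)$ are i.i.d. Moreover, $pL\le\mathbb E\tau<\infty$. It suffices to prove
$$\mathbb E\Phi<\alpha pL.\tag{2}$$
Indeed, condition 1 of Lemma 1 then follows from the law of large numbers. Condition 2 holds because every longest chain contains the spine block at which the last completed round ended.

**A growth bound.** Let $\delta$ be the maximum, over all camps and all intervals within stage 2, of the number of blocks the camp mines in the interval minus $m$ times the interval's length. Doob's inequality gives $\mathbb E\delta=O(\sqrt L)$.

Consider $s$ consecutive periods of stage 2 in which the camps are divided and no inertial camp switches. Suppose that a quantity $Y\ge G$ satisfies, in each period,
$$Y'\le\max\{Y+\mathbf 1[\text{camp 0 mines}],\;G'+a\},$$
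where primes denote values after the period and $a\ge0$ is a constant. Then over these periods
$$Y\text{ increases by at most }ms+2\delta+a.\tag{3}$$
To see this, split the interval at the last period in which the second term is the larger. Up to that point $G$ has grown by at most the number of blocks of one inertial camp. After it, $Y$ grows only through camp 0.

**Part (a).** The script is as follows. First, a block appears on the common target. Then, for $j=k-1,\dots,1$:

- there is an own period, in which player 1 publishes the spine to depth $F+I_j$;
- a block appears on the target of camp $j+1$;
- a block appears on the spine's public tip.

Before step $j$, camps $0,\dots,j+1$ share the unique deepest leaf, which is off the spine. After the three periods of the step, the gap between the two deepest leaves is $I_j$, $I_j-1$ and $I_j$, respectively. So exactly camps $0,\dots,j$ move, and they end on a new deepest leaf off the spine.

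The script ends with an own period in which player 1 publishes to depth $F+1$. The camps are now divided.

In each period of stage 2, he publishes the spine to depth $P=\max\{F,G+2\}$, computed at the start of the period. Let $Q\ge G$ be the largest depth of a public block off the spine. We show by induction that the camps remain divided, that no inertial camp switches, and that $F\le Q+2$.

Suppose this holds at the start of a period. At its end there are two leaves of depth at least $Q$. One lies at or beyond the spine block of depth $P\ge Q$, and the other at or beyond an off-spine block of depth $Q$. Also,
$$F'\le\max\{F+1,G+2\}\le Q+3.$$
So the gap between the two deepest leaves is at most $3<I_1$, and no inertial camp switches. Finally, $F'\ge G+2>G'$ and $F'=\max\{P,Q'\}\le Q'+2$. This completes the induction.

Apply (3) with $Y=F$ and $a=2$. The expected contribution of stages 1 and 3 to $\Phi$ is bounded independently of $L$. Hence
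$$\mathbb E\Phi\le pmL+O(\sqrt L),$$
which gives (2) for large $L$.

**Part (b).** Put $I=I_1$, $w=\lceil\log^2I\rceil$, $W=\lceil\sqrt I\rceil$ and $L=\kappa I$. The integer $\kappa$, chosen at the end, depends only on the powers. All asymptotics are as $I\to\infty$.

The *deadline* $e_j$ of camp $j\ge1$ is the depth of its target plus $I_j$. The camp switches when $F$ reaches its deadline.

*The script.* First, a block appears on the common target. Then, for $j=1,\dots,k$:

- there is an own period, in which player 1 publishes the spine to depth $e_j$;
- if $j<k$, a block appears on the common target of camps $j+1,\dots,k$;
- a block appears on the spine's public tip.

Measure depth from the start of the round. Step $j$ raises $F$ first to $j+I_j$ and then to $j+I_j+1$. At these two moments the deadlines of the later camps are at least $j+I_{j+1}$ and $j+1+I_{j+1}$, respectively. The deadlines of the earlier camps exceed $2I$. For large $I$, camp $j$ is therefore the only inertial camp that switches in step $j$.

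The script ends with an own period in which player 1 publishes to depth $G+2w$.

Let $Y=\max\{F,G+2w\}$, and call $e_j-Y$ the *slack* of camp $j$. At the start of stage 2 the camps are divided, and for large $I$ all slacks are at least $I/3$.

*Stage 2.* Player 1 uses two operations.

- To *hold*, he publishes the spine to depth $G+2w$ in every own period.
- To *move camp $j$*, he publishes to depth $e_j$ in his next own period, waits until a block appears on the spine's public tip, and publishes to depth $G+2w$ in his next own period after that.

He holds until some slack is at most $3W$, which we call an *alarm*. He then holds for $W$ more periods. If two deadlines are now within $w^2$ of each other, he *gives up* and publishes nothing further in this stage. Otherwise he performs a *sweep*: as long as the smallest slack is at most $5W$, he moves the camp with the smallest slack. He then resumes holding.

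Throughout the stage he never publishes more than $L$ beyond the stage's initial value of $F$. Thus $F$ increases by at most $2L$ in all cases. The estimates below show that this cap is not reached on the event we analyze.

Let $\mathcal E$ be the event that $\delta\le I^{2/3}$ and that player 1 and each inertial camp mine at least once in every $w$ consecutive periods of the stage. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\to1$. We make four observations about play on $\mathcal E$.

*Holding keeps the camps divided.* After each own period $F\ge G+2w$, and the next own period comes within $w$ periods. So $F>G$ throughout. Each slack changes by at most one per period. Hence, $W$ periods after an alarm, all slacks are at least $2W$ and the smallest is at most $4W$. In particular no inertial camp switches during holding, and every sweep moves at least one camp.

*A sweep moves one camp at a time, and each camp at most once.* A move takes at most $3w$ periods. If it starts with the moved camp's deadline at $e>Y$, then $Y\le e+5w$ throughout the move. During the first $k$ moves, the deadlines of the unmoved camps stay at least $w^2-3kw>5w$ apart, so their slacks remain positive.

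Each move raises $Y$ by at most $5W+5w\le6W$. A camp that has been moved therefore retains a slack of at least $I-6kW>5W$, and is not moved again in the sweep. So the sweep ends after at most $k$ moves, with the camps divided and $Y$ larger by at most $6kW$.

*The number of alarms is bounded independently of $I$.* In any $k+1$ consecutive sweeps some camp is moved twice. Between these two moves $Y$ rises by at least $I-5W$. Sweeps account for $O(W)$ of this rise, and holding adds at most one per period. So at least $I/2$ periods pass, and the stage contains at most $(k+1)(2\kappa+1)$ alarms.

*Giving up is unlikely.* An alarm is a stopping time. Over the next $W$ periods, the difference between two deadlines changes by the difference between the two camps' block counts. The latter is a sum of $W$ nondegenerate i.i.d. variables. By the central limit theorem, it falls in any given interval of length $2w^2=o(\sqrt W)$ with probability $o(1)$, uniformly over intervals. A union bound over pairs of camps and over alarms shows that the probability that $\mathcal E$ holds and player 1 gives up is $o(1)$.

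Suppose that $\mathcal E$ holds and he does not give up. Apply (3) with $a=2w$ to each of the boundedly many holding intervals, and add the contributions of the sweeps. This shows that stage 2 raises $Y$, and hence $F$, by at most $mL+o(I)$. On the complementary event, which has probability $o(1)$, it raises $F$ by at most $2L$.

Stages 1 and 3 together contribute at most $3I+o(I)$ in expectation. Therefore
$$\mathbb E\Phi\le pm\kappa I+3I+o(I).$$
Taking $\kappa>3/(p(\alpha-m))$ gives (2) for large $I$. ∎

### A.2 Proof of Theorem 2

Let $n$ be a large integer, depending only on the powers, and put $\bar\alpha=\frac12-\frac1n$.

**Case 1: $f(n)\le n^{1/3}$.** We prove (a). Consider a miner of power $\alpha'\in[\bar\alpha,1/2)$. Divide time into cycles, each ending when the others have mined $n$ more blocks.

He begins cycle $i$ with a private chain of $s_{i-1}\ge0$ blocks on the common target, and extends it during the cycle. If he has at least $n+f(n)$ blocks at the end, he publishes exactly that many, and the others switch. Otherwise the cycle *fails* and he discards his private chain.

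Let $\xi_i$ be the number of blocks he mines in cycle $i$, minus $n+f(n)$. The $\xi_i$ are i.i.d., and $s_i=\max\{s_{i-1}+\xi_i,0\}$. Since $s_{i-1}\ge\max\{\xi_{i-1},0\}$, cycle $i\ge2$ can fail only if
$$\xi_i<0\quad\text{and}\quad\xi_{i-1}+\xi_i<0.\tag{4}$$

His block count in a cycle is a sum of $n$ independent geometric variables with mean in $[1-4/n,1]$ and variance tending to 2. Hence $\xi_i/\sqrt{2n}$ converges in distribution to a standard normal, uniformly in $\alpha'$ and $f$. So the probability of (4) tends to $3/8$.

A failed cycle adds $n$ blocks of the others to the chain, and a successful one adds more than $n$ of his. By the law of large numbers his utility is at least $5/8-o(1)$, which exceeds $1/2$ for large $n$.

**Case 2: $f(n)>n^{1/3}$.** We prove (b) using Lemma 1. Call the users of the margin rule *adopters*. Let $G$ be the depth of their continuation, and let $x=F-G$. The plan alternates between two phases.

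- *Waiting.* The camps are united. Player 1 publishes nothing until they have mined $n$ blocks.
- *Holding.* In each period that starts with $x\le1$, he publishes the spine to depth $F+2$. In other periods he publishes nothing. The phase ends if the adopters switch.

After the first holding period, the deepest public block is unique and $x\ge1$. So a switch leaves the camps united, as the next waiting phase requires. A switch abandons at least $n$ blocks. Since $f$ is nondecreasing, it requires $x>n^{1/3}$.

Just after a publication, $x\le3$. Until the next publication or switch, $x$ rises by one at each standard block and falls by one at each adopter's block.

Let $M_t$ be the largest excess of standard blocks over adopters' blocks in an interval of periods starting at $t$, with the empty interval allowed. The sequence $(M_t)$ is stationary and ergodic, and $\mathbb P(M_t\ge h)=(\lambda/\mu)^h$.

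Suppose the last publication before a switch was in period $t-1$. Then $M_t+3>n^{1/3}$, and the switch raises $G$ by at most $M_t+3$. Different switches correspond to different values of $t$.

Apart from switches and the adopters' own blocks, $G$ gains at most $n+1$ from each waiting phase together with the first holding period after it. Also, up to time $T$ we have $x\le3+\max_{t\le T}M_t=o(T)$. The ergodic theorem now gives
$$\limsup_T\frac{F_T}{T}\le\mu+\mathbb E\Big[(n+4+M_1)\,\mathbf 1\{M_1+3>n^{1/3}\}\Big].$$
The expectation tends to zero as $n\to\infty$, so the right side is below $\alpha$ for large $n$.

Finally, the off-spine blocks that the longest chain has acquired since the plan began were all mined after the latest publication. The times between publications have uniformly exponential tails, so there are $o(t)$ such blocks almost surely. Lemma 1 applies. ∎

### A.3 Proof of Theorem 3

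**Proof of Lemma 2.** Let $X_t\ge0$ be the largest depth of any block mined before period $t$, public or not, minus $D_t$. If the inertial camp mines in period $t$, then $X_{t+1}\le\max\{X_t-1,0\}$. Otherwise $X_{t+1}\le X_t+1$. A switch in period $t$ requires $X_{t-1}\ge I-1$.

*Excursions.* An *excursion* is a maximal run of periods $t\ge n$ with $X_t\ge1$. An excursion in progress at $n$ has expected length at most $n/(2\mu-1)$.

Every later excursion starts with $X=1$. Given the past, its length is stochastically dominated by $\zeta$, the time taken to reach 0 from 1 by a simple random walk that steps down with probability $\mu$. Note that $\mathbb E\zeta<\infty$.

Let $N'$ be the number of excursions that start in $(n,T]$. If the inertial camp mines in the first period $t$ of an excursion, then there are two blocks at depth $D_t+1$. These depths are distinct for different excursions, so
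$$\mu N'\lesssim\Omega.\tag{5}$$

*Dormant blocks.* Call a block $v$ *dormant* if there is a period $s\in[n,T]$ such that $X_s=0$, $v$ was mined before period $s$, and $v$ is off the main chain in period $s$. Take the first such $s$. Call $v$ *revived* if it is on the main chain in some period of $(s,T+1]$, and let $t$ be the first such period.

At the start of period $s$, all blocks have depth at most $D_s$. So $v$ can join the main chain only through a switch. In periods $s,\dots,t-1$, no inertial block descends from $v$, and each inertial block lengthens the main chain. Revival therefore requires the non-inertial blocks of these periods to outnumber the inertial ones by at least $I$. By the gambler's ruin formula, this has conditional probability at most
$$q=\Big(\frac{1-\mu}{\mu}\Big)^I.$$

Let $V$ be the number of revived blocks. Every dormant block is an orphan or is revived. Hence $V\lesssim q(\Omega+V)$, that is,
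$$V\lesssim\frac{q}{1-q}\,\Omega.\tag{6}$$

*Counting reorganized depths.* For each reorganized depth, take the first period $t>n$ that reorganizes it, and let $v$ be the block at that depth on the chain to $b_t$. Distinct depths give distinct blocks. By the choice of $t$, the block $v$ was not on the main chain in any period of $[n,t-1]$.

Period $t-1$ belongs to an excursion that reaches $I-1$. If this excursion was in progress at $n$, then $v$ was mined before its end. The expected number of such blocks is bounded independently of $T$.

Otherwise, let $s$ be the period just before the excursion, so that $X_s=0$. Let $\ell\ge I-1$ be the excursion's length. If $v$ was mined before period $s$, it is dormant and revived. If not, it is one of the $\ell+1$ blocks mined in period $s$ or during the excursion. Thus
$$R\lesssim V+\mathbb E\big[(\zeta+1)\mathbf 1\{\zeta\ge I-1\}\big]\,N'.$$
By (5) and (6), the lemma holds with
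$$\eta=\frac q{1-q}+\frac1\mu\,\mathbb E\big[(\zeta+1)\mathbf 1\{\zeta\ge I-1\}\big].\qquad∎$$

**Proof of part (a).** Choose $I$ large enough for (1). This choice depends neither on $n$ nor on player 1's strategy.

Let $N_T$ be the number of blocks he mines by time $T$, and let $B_T=N_T-A$ be the number of his blocks in $C$. By (1),
$$B_T-\alpha D_{T+1}=(N_T-\alpha T)+(\alpha\Omega-A)\lesssim0.$$
Let $\Gamma=\liminf_T(B_T-\alpha D_{T+1})/T$, which is a bounded random variable. Fatou's lemma gives $\mathbb E[\Gamma\mid\mathcal F_n]\le0$ for every $n$. Letting $n\to\infty$, martingale convergence gives $\Gamma\le0$ almost surely. Since $D_{T+1}\ge\mu T-o(T)$, it follows that
$$\liminf_T\frac{B_T}{D_{T+1}}\le\alpha\quad\text{almost surely.}\tag{7}$$

It remains to compare $C$ with a longest public chain $C'$ at time $T$. Let $s$ be the last period in which the inertial camp mined a block of $C\cap C'$, and let $h$ be the depth of that block. If there is no such block, put $s=h=0$. Then $D_{T+1}-h$ is at least the number of inertial blocks mined in $(s,T]$.

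At every depth in $(h,D_{T+1}]$, one of the two chains has a non-inertial block mined after $s$. Where the chains agree, this follows from the choice of $s$. Where they differ, it holds because inertial blocks have distinct depths.

So at least half of the blocks mined in $(s,T]$ are non-inertial. Since $\mu>1/2$, the strong law of large numbers forces $T-s=o(T)$, uniformly over $C'$. Hence $C$ and $C'$ differ in $o(T)$ blocks, and (7) gives $u_1\le\alpha$. ∎

**Proof of part (b).** Let $I\ge2$. Player 1 plays in rounds, each starting with the camps united at some block $b$.

He mines a private chain on $b$ for three periods. If the miners in these periods are, in order, himself, the inertial camp and himself, then he publishes his two blocks and a *race* begins. Otherwise he discards his blocks and the round ends.

In the race he extends his branch and publishes immediately. Let $x$ be its lead over the inertial camp's branch, so that initially $x=1$. While $x\ge1$ the standard camp mines on his branch, so $x$ rises with probability $1-\mu$ and falls with probability $\mu$. From $x=0$ it moves to $1$ or to $-1$. He *wins* when $x=I$ and *loses* when $x=-1$. In both cases the camps are united again, under either version of the switching condition, and the round ends.

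Let $\tau$ be the number of race periods in the round that start with $x\ge1$. Above zero the walk has positive drift, so $\mathbb E\tau<\infty$. For the same reason, the expected time of its last visit to zero, taken to be zero if there is none, is bounded uniformly in $I$. Consequently, the three opening periods, the periods with $x=0$, and the periods of lost races together have expected number $O(1)$ per round.

A race begins and is won with probability at least $\alpha^2\mu\,\frac{1-2\mu}{1-\mu}$, and then $\tau\ge I-1$. So $\mathbb E\tau$ is at least a positive constant times $I$.

Up to an expected error of $O(1)$, the blocks that a round adds to the chain are those mined by player 1 and the standard camp in the $\tau$ periods. By Wald's identity, their expected numbers are $\alpha\,\mathbb E\tau$ and $\lambda\,\mathbb E\tau$. The rounds are i.i.d., so almost surely
$$u_1=\frac{\alpha\,\mathbb E\tau+O(1)}{(\alpha+\lambda)\,\mathbb E\tau+O(1)}=\frac{\alpha}{1-\mu}+O(1/I).\qquad∎$$

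### A.4 Proof of Proposition 1

Under the guard it remains true that a camp's target is a leaf, that its depth never falls, and that its depth rises when a block is published on it. In particular, Claim 1 still holds.

Suppose $\mu>1/2$. Fix $n_0$, and consider the process in which the guard is disabled after period $n_0$. The proof of Theorem 3(a) uses the size of a switch only in periods after $n$. So it applies to this process for all $n\ge n_0$, and gives $u_1\le\alpha$ almost surely.

By Claim 1, the longest chain in the actual process eventually contains more than half of all blocks. The guard is therefore triggered only finitely often. So the actual process almost surely coincides with the modified one for some $n_0$, which proves the first statement.

For the second statement, consider an outcome on which the law of large numbers holds for every player's block count. Suppose that $u_1>u$ for some $u>2\alpha$. For all large $t$, some longest chain contains at least $uF_t$ blocks of player 1. Hence $uF_t\le\alpha t+o(t)$, and the number of public blocks is at least
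$$(1-\alpha)t+uF_t-o(t)\ \ge\ \frac u\alpha F_t-o(t).$$
Since $u/\alpha>2$ and $F_t$ grows linearly, the guard is active from some period on.

From then on, all other miners target deepest public blocks, so $F_t\ge(1-\alpha)t-o(t)$. This gives $u_1\le\alpha/(1-\alpha)<2\alpha$, a contradiction. ∎
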